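\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,tikz}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{problem}{Problem}

\newcommand{\dist}{\operatorname{dist}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}

\title{Playing weighted Tron on graphs with excluded minors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In weighted \texttt{Tron}, Alice and then Bob grow disjoint paths in a graph whose vertex weights sum to $1$. We ask which graphs allow Bob to take almost all of the weight. We prove that every such graph has a large double fan, crossed ladder or tripod ladder as a minor. Conversely, Bob can take almost everything on suitable graphs obtained from each of these three families by taking minors, adding at most two edges and subdividing. This characterizes, up to two added edges and subdivision, the minor-closed classes on which his lead is bounded away from $1$. In particular, his lead is bounded away from $1$ on graphs of treewidth two, but not on planar graphs of treewidth three.
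\end{abstract}

\maketitle

\section{Introduction}

In many games on graphs, two players divide the weight of the vertices subject to a connectivity rule. For such a game one would like to know how uneven the division can be, and which features of the graph are responsible.

We study this for \texttt{Tron}, which goes back to Bodlaender and Kloks~\cite{B93,BK90}, in the weighted form of Hoske, Rollin, Ueckerdt and Walzer~\cite{HRUW}. An \emph{instance} $(G,w)$ is a finite simple graph with non-negative vertex weights of sum $1$. Alice claims a start vertex, and then Bob claims another one. From then on they alternately claim a free neighbor of the vertex they claimed last. Passing is not allowed, but a player with no move is skipped, and the game ends when neither can move. The \emph{value} $\Delta(G,w)$ is Bob's weight minus Alice's weight under optimal play.

Hoske et al.\ asked for the largest value on a given class of graphs, and proved that it is $1/5$ for trees. On the class of all graphs the value can be arbitrarily close to $1$, by a construction of Miltzow~\cite{M12}. We call a class $\cG$ \emph{safe} if the supremum of $\Delta(G,w)$ over all $G\in\cG$ and all $w$ is less than $1$.

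\begin{center}
\emph{Which graph classes are safe?}
\end{center}

Our answer involves three families, shown in Figure~\ref{fig:families}.
\begin{itemize}
\item The \emph{double fan} $F_k$ is a path on $k$ vertices together with two \emph{hubs}, each adjacent to every vertex of the path.
\item The \emph{crossed ladder} $X_k$ has the \emph{levels} $\{p_i,q_i\}$, $0\le i\le k$, and all four edges between any two consecutive levels.
\item The \emph{tripod ladder} $Y_k$ consists of two paths $p_1\dots p_k$ and $q_0\dots q_k$ and of vertices $c_1,\dots,c_k$, where $c_i$ is adjacent to $p_i$, $q_{i-1}$ and $q_i$.
\end{itemize}

\begin{figure}[htb]
\centering
\begin{tikzpicture}[scale=0.7]
\draw (0,0.7)--(3.2,0.7);
\foreach \x in {0,0.8,1.6,2.4,3.2}{\draw (1.6,1.5)--(\x,0.7)--(1.6,-0.1); \fill (\x,0.7) circle (2.2pt);}
\fill (1.6,1.5) circle (2.2pt) (1.6,-0.1) circle (2.2pt);
\begin{scope}[xshift=4.8cm]
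\draw (0,0)--(4,0) (0,1.4)--(4,1.4);
\foreach \x in {0,1,2,3}{\draw (\x,0)--(\x+1,1.4) (\x,1.4)--(\x+1,0);}
\foreach \x in {0,...,4}{\fill (\x,0) circle (2.2pt) (\x,1.4) circle (2.2pt);}
\end{scope}
\begin{scope}[xshift=10.4cm]
\draw (0,0)--(4,0) (0.5,1.4)--(3.5,1.4);
\foreach \x in {0,1,2,3}{\draw (\x,0)--(\x+0.5,0.7)--(\x+1,0) (\x+0.5,0.7)--(\x+0.5,1.4);
\fill (\x+0.5,0.7) circle (2.2pt) (\x+0.5,1.4) circle (2.2pt);}
\foreach \x in {0,...,4}{\fill (\x,0) circle (2.2pt);}
\end{scope}
\end{tikzpicture}
\caption{The graphs $F_5$, $X_4$ and $Y_4$.}
\label{fig:families}
\end{figure}

\begin{theorem}\label{thm:alice}
For every $k$ there is $\delta>0$ with the following property. If $G$ has none of $F_k$, $X_k$, $Y_k$ as a minor, then in every instance $(G,w)$ Alice can ensure that Bob gets weight at most $1-\delta$.
\end{theorem}

\begin{theorem}\label{thm:bob}
For every $n\ge4$ there is a connected instance of value at least $1-4/n$ on each of the following kinds of graph:
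\begin{enumerate}[label=(\alph*)]
\item a subgraph of a double fan;
\item a subdivision of a subgraph of a crossed ladder;
\item a subdivision of a graph obtained from a minor of a tripod ladder by adding two edges.
\end{enumerate}
\end{theorem}

Together these give a characterization. Let $\cG^{+r}$ be the class of all subdivisions of graphs obtained from members of $\cG$ by adding at most $r$ edges.

\begin{theorem}\label{thm:char}
For a minor-closed class $\cG$ the following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item For some $k$, none of $F_k$, $X_k$, $Y_k$ belongs to $\cG$.
\item $\cG^{+r}$ is safe for every $r$.
\item $\cG^{+2}$ is safe.
\end{enumerate}
\end{theorem}

For many familiar classes no added edges or subdivisions are needed to state the answer. Let $D$ consist of two copies of $K_4$ sharing an edge, and let $D^-$ be $D$ without that edge.

\begin{corollary}\label{cor}
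The graphs of treewidth at most two form a safe class, and the planar graphs of treewidth at most three do not. If $H$ has minimum degree at least three, then the $H$-minor-free graphs form a safe class if and only if $H\in\{K_4,D,D^-\}$.
\end{corollary}

Sections~\ref{sec:alice} and~\ref{sec:bob} contain the strategies for Alice and for Bob. Theorem~\ref{thm:char} and Corollary~\ref{cor} follow in Section~\ref{sec:char}, and Section~\ref{sec:open} lists open problems.

\subsection*{Related work}

Miltzow~\cite{M12} showed that in unweighted \texttt{Tron} Bob can get all but boundedly many vertices, even on highly connected graphs. For planar graphs he gave $n$-vertex examples on which Bob wins by a factor $\Theta(\sqrt n)$. This bounds the ratio of the scores and does not decide whether Bob can take almost everything. His planar graphs have a long path joined alternately to two bottleneck vertices, and Theorem~\ref{thm:bob}(a) builds on that idea. He also proved that deciding the winner is PSPACE-complete, while trees admit a polynomial algorithm~\cite{BK90}. For the weighted game, the only earlier upper bound we know is the one for trees in~\cite{HRUW}.

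The study of graph sharing games took a similar course. It began with the exact constant $4/9$ for Winkler's pizza game on cycles~\cite{CKMSV,KMU11}. G\k{a}gol, Micek and Walczak~\cite{GMW17} later proved that, when the claimed part must stay connected, Alice secures a constant share on connected graphs of odd order that exclude a fixed subdivision. Like them, we first prove a structural statement about weighted graphs and then turn it into strategies. Our structural step adapts a standard method of graph minor theory, in which a long sequence of nested separations is linked by disjoint paths and then made uniform; see Oporowski, Oxley and Thomas~\cite{OOT93}. Besides the theorems of Menger and Ramsey, we use the theorem of Robertson and Seymour~\cite{RS86} that the graphs excluding a fixed planar minor have bounded treewidth.

\section{Proof of Theorem~\ref{thm:alice}}\label{sec:alice}

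The start vertices are claimed at time $0$, and each player's $t$-th further vertex at time $t$. At equal times Alice moves first. Distances count edges, and $P[u,v]$ is the subpath of a path $P$ between $u$ and $v$. If Alice starts at $a$ and Bob at $b$, then \emph{Alice's region} consists of the vertices $v$ in the component of $a$ with $\dist(a,v)\le\dist(b,v)$.

Our first lemma extends the idea, used for trees in~\cite{HRUW,M12}, of starting on a path and moving away from Bob.

\begin{lemma}\label{lem:region}
Alice can claim any shortest path from $a$ to a vertex of her region. If $a$ lies on a shortest $u$--$v$ path, then her region contains $u$ or $v$.
\end{lemma}

\begin{proof}
Let $x$ be in the region and $y$ on a shortest $a$--$x$ path. Then $\dist(b,y)\ge\dist(b,x)-\dist(y,x)\ge\dist(a,y)$, so Bob cannot reach $y$ first. The second statement follows from $\dist(b,u)+\dist(b,v)\ge\dist(u,v)=\dist(a,u)+\dist(a,v)$.
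\end{proof}

In Subsection~\ref{sub:strip} we find a long and narrow part of the graph that carries weight all along its length. In Subsection~\ref{sub:strategies} we show that Alice can keep Bob away from some of this weight, whatever the rest of the graph looks like.

\subsection{Finding a strip}\label{sub:strip}

Let $S_0,C_1,S_1,\dots,C_m,S_m$ be disjoint vertex sets of a graph, with all $S_i$ of the same size $\omega$. The \emph{cell} $K_i$ is the subgraph induced by $S_{i-1}\cup C_i\cup S_i$. A \emph{crossing} of $K_i$ is a path from $S_{i-1}$ to $S_i$ with all inner vertices in $C_i$. The sequence is a \emph{strip} of \emph{width} $\omega$ and \emph{length} $m$ if
\begin{itemize}
\item every edge with an end in $C_1\cup S_1\cup\dots\cup S_{m-1}\cup C_m$ lies in a cell, and
\item every cell has $\omega$ disjoint crossings.
\end{itemize}
We fix such crossings and concatenate them into $\omega$ disjoint \emph{rails}. A path \emph{crosses} a cell if it contains a crossing of it. A path that leaves a strip from a vertex inside it crosses all cells on one side of that vertex. We obtain new strips by reversing the order, by keeping an interval of cells, and by merging consecutive cells.

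\begin{lemma}\label{lem:strip}
For all $k$ and $m$ there is $\delta>0$ with the following property. Suppose that $G$ has no $F_k$ minor, every vertex has weight less than $\delta$, and some path $\Pi$ has weight more than $1-\delta$. Then there is a strip of length $m$ with $w(C_i)\ge2\delta$ for all $i$, which is either a strip of width $2$ in $G$, or a strip of width $1$ in $G-Z$ for a set $Z$ of at most one vertex.
\end{lemma}

\begin{proof}
As $F_k$ is planar, $G$ has a tree-decomposition with bags of size at most $s=s(k)$~\cite{RS86}. Let $M'=\max\{2ks^3,\,sm+s+1\}$, and let $M$ be large in terms of $M'$ and $s$. Put $N=(M+1)^{s+1}$, $\theta_i=(2s+4)^{-i}$, $\eta=\theta_N$ and $\delta=\eta/(7s)$.

A \emph{separation} is a pair $(U,V)$ of vertex sets covering $G$ with no edge between $U\setminus V$ and $V\setminus U$. Its \emph{order} is $|U\cap V|$. A \emph{chain} is a sequence of separations $(U_i,V_i)$ with
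\[
U_{i-1}\subseteq U_i,\qquad V_{i-1}\supseteq V_i,\qquad w(V_{i-1}\cap U_i)\ge\eta .
\]
Subsequences of chains are chains. We write $T_i=U_i\cap V_i$ and $G_{ij}=G[V_i\cap U_j]$ for $i<j$.

\smallskip\noindent\emph{Step 1: a long chain.}
Root the decomposition at $t_0$. For a node $t$, let $V(t)$ be the union of the bags at $t$ and below $t$, and let $U(t)$ be the union of all bags not strictly below $t$. For $i=1,\dots,N$ let $t_i$ be a deepest node at or below $t_{i-1}$ with $w(V(t_i))\ge\theta_i$. Deleting the bag at $t_i$ splits $\Pi$ into at most $s+1$ paths. Each of them that meets $V(t_i)$ lies in $V(t)$ for a child $t$ of $t_i$, and so weighs less than $\theta_i$. Hence
\[
w(V(t_i))\le(s+1)\theta_i+s\delta+\delta\le(s+2)\theta_i=\theta_{i-1}/2 .
\]
It follows that the separations $(U(t_i),V(t_i))$, $0\le i\le N$, form a chain. All have order at most $s$.

\smallskip\noindent\emph{Step 2: linking the chain.}
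Take $(M+1)^s$ disjoint blocks of $M+1$ consecutive separations. Suppose that for no block $i,\dots,i+M$ there are $s$ disjoint paths from $T_i$ to $T_{i+M}$ in $G_{i,i+M}$. Then Menger's theorem gives, for each block, a separation $(U,V)$ of $G$ of order less than $s$ with $U_i\subseteq U\subseteq U_{i+M}$ and $V_i\supseteq V\supseteq V_{i+M}$. These separations form a chain, and we repeat the argument with $s-1$ in place of $s$. We end with a chain $(U_0,V_0),\dots,(U_M,V_M)$ and at most $s$ disjoint paths from $T_0$ to $T_M$ such that each $T_i$ consists of exactly one vertex of each path. The \emph{segment} of such a path between $T_i$ and $T_j$ is its intersection with $G_{ij}$.

\smallskip\noindent\emph{Step 3: making the chain uniform.}
Color each pair $i<j$ by the following data:
\begin{itemize}
\item which paths have a segment consisting of one vertex (these vertices form $T_i\cap T_j$);
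\item the partition of the other paths according to the components of $G_{ij}-(T_i\cap T_j)$ that contain their segments;
\item which one-vertex segments have a neighbor in which of these components.
\end{itemize}
The number of colors is bounded in terms of $s$. By Ramsey's theorem we pass to a chain indexed by $0,\dots,M'$ in which all pairs have the same color. Then $T_i\cap T_j$ is the same set $Z^*$ for all $i<j$.

A component of $G_{i-1,i}-Z^*$ that contains no segment avoids $T_{i-1}\cup T_i$, so it is a component of $G-Z^*$. The path $\Pi$ meets at most $s+1$ components of $G-Z^*$. Thus for all but $s+1$ indices $i$, some component containing a segment has weight at least $(\eta-\delta)/s\ge6\delta$. For at least $m$ indices this component belongs to the same class $\cR$ of the partition. For every $i$ let $K_i$ be the component of $G_{i-1,i}-Z^*$ that belongs to $\cR$. Let $Z$ be the set of vertices of $Z^*$ with a neighbor in $K_i$, which does not depend on $i$.

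We claim that $|\cR|+|Z|\le2$. Suppose not. The graphs $K_i$ with $i$ odd are disjoint. Split each of them into connected parts, one around each segment. Since $K_i$ is connected, some part has two neighbors among the other parts and the vertices of $Z$. For $k$ odd indices, this part belongs to the same path $R\in\cR$ and the two neighbors belong to the same two members of $\cR\cup Z$. Contract each of these two members, with its parts, to a vertex, and contract $R$ with its parts to a path on $k$ vertices. This gives an $F_k$ minor, a contradiction.

Let $S_i$ consist of the vertices of $T_i$ on paths of $\cR$, and let $C_i=V(K_i)\setminus(S_{i-1}\cup S_i)$. A vertex of $C_i$ has all its neighbors in $K_i$ or $Z$. A vertex of $S_i$ with $0<i<M'$ has all its neighbors in $K_i$, $K_{i+1}$ or $Z$. So we have a strip of width $|\cR|$ in $G-Z$. At least $m$ of the sets $C_i$ weigh at least $6\delta-4\delta$, and merging cells finishes the proof.
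\end{proof}

Now consider a strip of width $2$ with rails $P$ and $Q$, and write $S_i=\{p_i,q_i\}$ with $p_i\in P$ and $q_i\in Q$. A \emph{rung} of $K_i$ is a path in $K_i$ from $P$ to $Q$ with no inner vertex on a rail. A \emph{pocket} of $K_i$ is a component of $K_i-V(P\cup Q)$. The cell is \emph{plain} if
\begin{enumerate}[label=(P\arabic*)]
\item\label{P1} each of its pockets with neighbors on both rails has exactly two neighbors, and
\item\label{P2} each of its crossings contains an end of each of its rungs.
\end{enumerate}
Merging plain cells gives a plain cell. Indeed, pockets and rungs lie in single cells, and a crossing of the merged cell crosses each original cell.

\begin{lemma}\label{lem:plain}
If $G$ has neither $X_k$ nor $Y_k$ as a minor, then fewer than $6k$ cells of a strip of width $2$ in $G$ fail to be plain.
\end{lemma}

\begin{proof}
A \emph{cross} is a pair of disjoint rungs whose ends appear in opposite orders on the two rails. A \emph{tripod} is a connected set, disjoint from the rails, with two neighbors on one rail and a neighbor on the other. We show that a cell that is not plain contains a cross or a tripod, possibly after rerouting a rail inside the cell.

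If \ref{P1} fails, there is a tripod. Otherwise some crossing avoids the ends $p\in P$ and $q\in Q$ of some rung. Call a rail vertex \emph{early} if it precedes $p$ or $q$ on its rail, and \emph{late} if it follows. The crossing has a subpath $J$ from an early vertex $v$ to a late vertex $v'$ with no inner vertex on a rail. By \ref{P1}, $J$ is disjoint from the rung. If $v$ and $v'$ are on different rails, we have a cross. If both are on $Q$, say, replace $Q[v,v']$ by $J$. The inner vertices of the old $Q[v,v']$ and of the rung then form a tripod with neighbors $v,v',p$.

Among $6k$ such cells, $3k$ are pairwise disjoint. Of these, $k$ contain a cross, or $k$ contain a tripod with two neighbors on the same rail. Contracting the rails, rungs and tripods gives $X_k$ or $Y_k$.
\end{proof}

A crossing is \emph{upper} if it avoids $Q$ and \emph{lower} if it avoids $P$. If all cells are plain, then the following hold.
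\begin{enumerate}[label=(P\arabic*),start=3]
\item\label{P3} Of two disjoint crossings of a cell, one is upper and the other is lower.
\item\label{P4} A lower crossing is disjoint from every path in the strip that starts on $P$ and avoids $Q$.
\end{enumerate}
For \ref{P3}, a crossing that meets both rails contains a rung, and so meets every other crossing by \ref{P2}. For \ref{P4}, each pocket met by a lower crossing has two neighbors on $Q$, and so none on $P$ by \ref{P1}.

\subsection{Strategies for Alice}\label{sub:strategies}

We say that Bob can \emph{sweep} some vertex sets if he has a strategy that makes his path meet all of them, whatever Alice does.

\begin{lemma}\label{lem:one}
If $|Z|\le1$ and $G-Z$ has a strip of width $1$ and length $24$, then Bob cannot sweep $C_1,\dots,C_{24}$ in $G$.
\end{lemma}

\begin{proof}
Write $S_i=\{q_i\}$. Suppose first that some shortest path of $G$ avoids $Z$ and crosses six consecutive cells. Alice starts at the vertex $q_i$ in their middle, and by Lemma~\ref{lem:region} claims four consecutive vertices of $q_0,\dots,q_{24}$. The three sets $C_j$ between them can now be entered and left only through $Z$. So Bob meets at most two of them.

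Now suppose that there is no such path. Then a shortest $q_6$--$q_{12}$ path meets $Z$, so $Z=\{z\}$. Alice starts at $z$. Choose $j\in\{6,18\}$ such that Bob's start $b$ is not in the part of the strip strictly between $q_{j-6}$ and $q_{j+6}$. Every shortest $b$--$q_j$ path contains $z$, so Alice can claim $q_j$ by Lemma~\ref{lem:region}. Outside her path, the only possible neighbor of $C_j$ is $q_{j-1}$, and that of $C_{j+1}$ is $q_{j+1}$. Bob starts in neither set, so he never leaves the first of the two that he enters.
\end{proof}

With two rails Alice needs a longer plan. She runs along one side of the strip, changes to the other side by a rung, and turns back. This creates a dead end, which Bob can only visit last. We choose the rung so that he arrives too late.

\begin{lemma}\label{lem:two}
Suppose that $G$ has a strip of width $2$ and length $2000$ whose cells are plain. Let $W_i\subseteq C_i$ be a set that meets no upper crossing of $K_i$. Then Bob cannot sweep $W_1,\dots,W_{2000}$.
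\end{lemma}

\begin{proof}
Suppose that Bob follows a strategy that sweeps these sets.

\smallskip\noindent\emph{Step 1: shortest paths are mostly upper.}
Suppose that Alice's path contains a crossing of $K_i$ that is not upper. Then Bob's path has an end in $C_i$. Otherwise he visits $W_i$ on a path through $C_i$ between the two remaining vertices of $S_{i-1}\cup S_i$. This is a crossing that is disjoint from hers and is not upper, contrary to \ref{P3}. So Alice can do this in at most two cells. It follows that
\begin{equation}\label{eq:six}
\text{no shortest path of $G$ contains non-upper crossings of six cells.}
\end{equation}
Indeed, six such crossings would be edge-disjoint subpaths. Starting at the end of the third, Alice could claim three of them by Lemma~\ref{lem:region}.

\smallskip\noindent\emph{Step 2: Alice's start.}
A shortest $p_{1000}$--$p_0$ path crosses $1000$ consecutive cells. By~\eqref{eq:six} it has a subpath $\Gamma$ made of upper crossings of $162$ consecutive cells. Alice starts at the vertex $a$ of $\Gamma$ between the $81$st and the $82$nd crossing. Let $b$ be Bob's reply. By Lemma~\ref{lem:region} and its proof, one of the two halves of $\Gamma$ lies in her region. After reversing the strip if necessary, it is the later half. Among the $81$ cells of this half there are $40$ consecutive ones that do not contain $b$. From now on the strip and its rails are restricted to these cells, which we rename $K_1,\dots,K_{40}$. With $f(v)=\dist(a,v)$ we have
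\[
f(p_0)<\dots<f(p_{40})\qquad\text{and}\qquad\dist(b,p_i)\ge f(p_i)\quad\text{for all }i.
\]

Let $6\le j\le34$, and take a shortest path from $a$ or from $b$ to $q_j$. Trace it back from $q_j$ until it first meets $S_{j-6}\cup S_{j+6}$. This final piece crosses six cells, so by~\eqref{eq:six} it contains some $p_i$ with $|i-j|\le6$. Applying this to $b$ and to $a$ gives
\begin{equation}\label{eq:q}
\dist(b,q_j)\ge f(q_j)\ge f(p_{j-6})\qquad(6\le j\le34).
\end{equation}
It also gives a shortest $a$--$q_j$ path $A_j$ that follows $\Gamma$ up to some $p_i$ with $|i-j|\le6$ and then stays in $K_{j-5}\cup\dots\cup K_{j+6}$.

\smallskip\noindent\emph{Step 3: Alice's route.}
Choose a shortest lower crossing in each cell, and let $R$ be their concatenation. Let $\lambda(s,t)$ be the length of $R[q_s,q_t]$. Choose $j\in\{7,21\}$ so that $\lambda(j-7,j+7)$ is the smaller of $\lambda(0,14)$ and $\lambda(14,28)$. Then
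\begin{equation}\label{eq:window}
\lambda(j-7,j+7)\le\lambda(0,j-7)+\lambda(j+7,34).
\end{equation}
Let $r$ be the first vertex of $A_j$ on $Q$, and put $A=A_j[a,r]$. The path $A$ contains $\Gamma[p_0,p_{j-6}]$ and ends with a rung of a cell $K_c$, where $j-5\le c\le j+6$. By \ref{P2}, every crossing of $K_c$ meets $A$, and $r$ lies on $R$. By \ref{P4}, no other vertex of $A$ lies on $R$.

Alice claims $A$, which is possible by~\eqref{eq:q} and Lemma~\ref{lem:region}. She then follows $R$ from $r$ back towards $q_{j-7}$ for as long as she can. Note that $f(r)$ is at most $f(q_{j+7})$ plus the length of $R[r,q_{j+7}]$. So, unless she is blocked, she claims $q_{j-7}$ no later than at time
\[
\tau=f(q_{j+7})+\lambda(j-7,j+7).
\]

\smallskip\noindent\emph{Step 4: Bob is too late.}
Let $B$ be Bob's path in this play. It starts outside the strip and does not cross $K_c$. To meet $C_{j-6}$, it must enter the strip at $q_0$ and cross $K_1,\dots,K_{j-7}$. These crossings are lower by \ref{P3}. Hence Bob claims $q_{j-7}$, and he does so at least $\lambda(0,j-7)$ steps after $q_0$. He claims no other vertex $v$ of $R[q_{j-7},r]$ earlier. Otherwise $B[b,v]$ would avoid $S_{j-7}$ and thus reach $v$ from $S_{40}$ within the strip. Together with $R[q_{j-7},v]$ it would yield a crossing of $K_c$ that avoids $A$.

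After $q_0$ Bob never leaves $K_1\cup\dots\cup K_c$. So he visits some $x\in C_{j+7}$ before $q_0$. Neither $B[b,x]$ nor $B[x,q_0]$ crosses $K_c$, so both cross all of $K_{j+8},\dots,K_{40}$. Each of the two paths therefore contains exactly one vertex of each of $S_{j+7},\dots,S_{40}$. By \ref{P3}, one of them uses upper crossings in all these cells and the other uses lower crossings.

If $B[x,q_0]$ uses the lower crossings, then by~\eqref{eq:q} Bob is at $q_{j+7}$ at time at least $f(q_{j+7})$. He then needs at least $\lambda(j+7,34)$ steps to reach $q_{34}$.

If $B[b,x]$ uses the lower crossings, then by~\eqref{eq:q} he is at $q_{34}$ at time at least $f(p_{28})\ge f(p_{j+7})$. He then needs at least $\lambda(j+7,34)$ steps to reach $q_{j+7}$, and at least $\dist(q_{j+7},p_{j+7})$ further steps to reach $p_{j+7}$. Here $f(p_{j+7})+\dist(p_{j+7},q_{j+7})\ge f(q_{j+7})$.

In both cases Bob claims $q_0$ at time at least $f(q_{j+7})+\lambda(j+7,34)$. By~\eqref{eq:window} he claims no vertex of $R[q_{j-7},r]$ before time $\tau$. So Alice is not blocked and claims $q_{j-7}$. This contradicts $q_{j-7}\in B$.
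\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alice}]
Take $\delta$ from Lemma~\ref{lem:strip} with $m=6k\cdot4000$. If the statement fails for $(G,w)$, then Bob has a strategy that always gives him more than $1-\delta$. So every vertex weighs less than $\delta$, some path weighs more than $1-\delta$, and Bob can sweep all sets of weight at least $\delta$. By Lemma~\ref{lem:one}, the strip given by Lemma~\ref{lem:strip} has width $2$. By Lemma~\ref{lem:plain} it has $4000$ consecutive plain cells.

By \ref{P4}, no vertex of such a cell lies on both an upper and a lower crossing. So the vertices of $C_i$ on no upper crossing weigh at least $\delta$, or those on no lower crossing do. After exchanging the rails if necessary, the first alternative holds in $2000$ of the cells. Let $W_1,\dots,W_{2000}$ be the corresponding vertex sets, and merge cells so that each new cell contains exactly one of them. An upper crossing of a merged cell is a concatenation of upper crossings of the original cells, so it avoids these sets. This contradicts Lemma~\ref{lem:two}.
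\end{proof}

\section{Proof of Theorem~\ref{thm:bob}}\label{sec:bob}

We describe a subdivision by giving each edge a length. The resulting paths are \emph{links}, and the original vertices are \emph{branch vertices}. In each construction, $n$ branch vertices are \emph{prizes} of weight $1/n$, and all other vertices have weight $0$. We show that Bob gets all but at most two prizes, so the value is at least $1-4/n$.

Once Alice moves along a link, she cannot turn back. If Bob claims its far end first, she is \emph{trapped} and claims no further branch vertex. The lengths grow geometrically, so that Bob can collect many prizes while Alice traverses one link.

\subsection{Double fans}

Take a \emph{main path} $q_0q_1\dots q_n$ with prizes $q_1,\dots,q_n$. The link $q_{i-1}q_i$ has length $10^i$ for $i\ge2$. Add a separate path $h_0g_0g_1h_1$, whose indices are read modulo $2$, and join $q_i$ to $h_i$ for $1\le i\le n$. All remaining lengths are $1$. Deleting $h_0$ and $h_1$ leaves two paths, so this is a subgraph of a double fan.

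Bob \emph{skips} $q_j$ if he walks along the main path to $q_{j-1}$, goes through $h_{j+1}$ to $q_{j+1}$, and walks on to $q_n$. For $j=n$ he is done at $q_{n-1}$. If at time $1$ he is at $q_l$ with $1\le l<j$, then he has claimed the prizes on both sides of $q_j$ by time $3+\sum_{i=2}^{j-1}10^i<10^j/2$.

\smallskip\noindent\textbf{Case 1: Alice starts on the main path.}
Let $q_j$ be a prize nearest to her along this path. Bob starts at $h_j$. She now needs at least $\max\{50,10^j/2\}$ steps to reach any other prize. If $j\ge3$, Bob moves to whichever of $q_1,q_2$ is adjacent to $h_j$ and skips $q_j$. This confines Alice to the links at $q_j$. If $j\le2$, he moves through $g_j,g_{j+1},h_{j+1}$ to $q_{j+1}$ and walks on to $q_n$. This confines her to the part of the main path before $q_{j+1}$.

\smallskip\noindent\textbf{Case 2: Alice starts at $h_i$ or $g_i$.}
Let $l\in\{1,2\}$ have the parity opposite to $i$. Bob starts at the vertex preceding $q_l$ on the main path and moves to $q_l$. If Alice has moved from $h_i$ to $g_i$, he traps her by claiming $h_l$ at time $2$, and continues from $q_{l+2}$ to $q_n$.

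Otherwise she enters the main path through $h_j$ at some $q_j$, without using $h_{j+1}$. If $j$ has the parity of $i$, this happens by time $2$, before Bob leaves $q_l$. If not, she is at $h_l$ at time $2$ and enters at time $3$ with $j\ge l+2$, so Bob can walk on in the meantime. If $j>l$ he skips $q_j$, and if $j<l$ he walks straight to $q_n$. Again Alice is confined to the links at $q_j$.

\smallskip
In all cases Bob misses at most two prizes. This proves Theorem~\ref{thm:bob}(a).

\subsection{Crossed ladders}

Take $X_n$ with prizes $q_1,\dots,q_n$. The links between levels $0$ and $1$ have length $1$. For $i\ge1$, the two links from $p_i$ up to level $i+1$ have length $4\cdot10^i$, and the two from $q_i$ have length $5\cdot10^i$. Attach a pendant link of length $10^n$ to $q_0$, which we call the \emph{lane}. The result is a subdivision of a subgraph of $X_{n+1}$.

Bob \emph{shadows} Alice at level $i\ge1$ if the following hold. She claims a vertex $v$ of level $i$ at some time $\tau$. He claims the other vertex of level $i$ at a time in $[\tau,\tau+10^i)$. Before arriving there, neither has claimed anything above level $i$, except that Alice may have used a link at $v$.

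We claim that Bob then gets all but at most two of $q_i,\dots,q_n$. We use downward induction on $i$, the case $i=n$ being trivial. Bob sees how Alice leaves $v$ before he has to leave level $i$. If she does not move upwards, she is cut off, and he collects $q_{i+1},\dots,q_n$. So suppose that she heads for a vertex $u$ of level $i+1$. If $v=q_i$, then Bob is at $p_i$ and reaches $u$ before time $\tau+5\cdot10^i$. She is trapped, and he collects $q_{i+2},\dots,q_n$. If $v=p_i$, then Bob has claimed $q_i$, and he heads for the other vertex of level $i+1$. He arrives between $10^i$ and $2\cdot10^i$ steps after she reaches $u$, which is too soon for her to interfere. He now shadows her at level $i+1$, and the claim follows.

It remains to describe the opening. If Alice starts in the lane but not at $q_0$, Bob starts at $q_0$ and gets every prize. If she starts at level $0$, he takes the other vertex of that level. Then either she enters the lane and he gets every prize, or he shadows her at level $1$.

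Otherwise let $\tau_0$ be the distance from her start to the nearest vertex of a level. Bob starts in the lane at distance $\tau_0$ from $q_0$. After her first move he knows the first branch vertex $v$ on her way (possibly her start), its level $i\ge1$, and the time $\tau\ge\tau_0$ at which she is due there. He walks through $q_0,\dots,q_{i-1}$, arriving before time $\tau_0+10^{i-1}$ and hence before she can reach level $i-1$. The two links from $q_{i-1}$ to level $i$ have equal length. Let $\sigma$ be the time at which he would reach level $i$ along either of them.

If $\sigma<\tau$, then Alice is not on the link $q_{i-1}v$, and Bob traps her by going to $v$. At most one link above $v$ is blocked, so he misses at most $q_i$ and $q_{i+1}$. If $\sigma\ge\tau$, he goes to the other vertex of level $i$. For $i\ge2$ we have $\sigma<\tau+6\cdot10^{i-1}$, whereas Alice cannot be there before time $\tau+8\cdot10^{i-1}$. For $i=1$ we have $\sigma\le\tau+1$, whereas she cannot be there before time $\tau+2$. So he shadows her at level $i$, having collected all lower prizes. This proves Theorem~\ref{thm:bob}(b).

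\subsection{Tripod ladders}

Take a \emph{fast cycle} $p_0p_1\dots p_np_0$ and a \emph{slow cycle} $q_0c_1q_1c_2\dots q_{n-1}c_nq_0$, both oriented \emph{forward} as written. The prizes are $q_0,\dots,q_{n-1}$. Add the edges $p_0q_0$ and $p_ic_i$ for $1\le i\le n$, and the \emph{bypasses} $q_{i-1}q_i$ for $1\le i\le n-1$. Without the two edges $p_np_0$ and $c_nq_0$, this graph is a minor of $Y_{n+1}$.

Let $L=100n$. The links of the slow cycle have lengths $L,L^2,\dots,L^{2n}$ in forward order, starting at $q_0$. The bypasses have length $L^{2n+1}$. The links $p_0p_1$ and $p_np_0$ have lengths $4n$ and $6n$, and all other links have length $1$. Bob will use a bypass only when Alice is trapped. All his other routes are shorter than half a bypass, so Alice cannot disturb him by travelling half a bypass or more.

If Alice starts off the fast cycle, her \emph{base} is a branch vertex nearest to her start.

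\smallskip\noindent\textbf{Case 1: Alice starts at one of $p_1,\dots,p_n$, or on $p_0p_1$ within distance $n$ of $p_1$.}
Bob starts at the preceding vertex of the fast cycle and walks backward to $p_0$. He arrives at a time between $3n-1$ and $5n-2$, before she can. By time $2n+1$ she has either entered the link $p_np_0$, or moved from some $p_j$ to $c_j$ and entered a link of the slow cycle.

Suppose that she heads from $c_j$ to $q_j$ with $j<n$. Bob continues backward to $p_{j+1}$ and reaches $c_{j+1}$ by time $12n<L$. He then walks forward around the slow cycle to $q_{j-1}$, and misses only $q_j$.

In all other situations he moves to $q_0$ and walks forward. If Alice is on $p_np_0$ or $c_nq_0$, she is trapped. If she heads from $c_j$ to $q_{j-1}$, he traps her at $q_{j-1}$, because $5n+\sum_{i=1}^{2j-2}L^i<L^{2j-1}$. For $j<n$ he then takes the bypass to $q_j$ and continues forward. He gets every prize.

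\smallskip\noindent\textbf{Case 2: Alice starts elsewhere on the fast cycle, or her base is $q_0$.}
Bob starts at $p_n$, walks backward to $p_1$, claims $c_1$ at time $n$, and walks forward to $q_{n-1}$. Alice needs more than $n$ steps to reach $p_1$ or $c_1$. Once these are taken, she cannot reach $c_n$ or $q_1$ before time $L^{2n}/2$, and Bob has finished by then.

\smallskip\noindent\textbf{Case 3: her base is $q_j$ with $j\ge1$.}
She needs at least $L^{2j}/2$ steps to reach another branch vertex. In less time Bob walks from $q_0$ forward to $c_j$ and through $p_j,p_{j+1}$ to $c_{j+1}$. He continues forward and misses only $q_j$.

\smallskip\noindent\textbf{Case 4: her base is $c_j$.}
Bob starts at $p_j$. Her first move fixes her direction on the slow cycle. He follows the fast cycle in the same direction to the next $p_i$ with $i\ne0$, and moves to $c_i$. This takes at most $10n+1<L/2$ steps. He then continues around the slow cycle in that direction. Alice gets the prize between $c_j$ and $c_i$. If this prize is $q_0$, then Bob has passed through $p_0$. So her only way onward is a bypass, and Bob gets all other prizes.

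\smallskip
This proves Theorem~\ref{thm:bob}(c).

\section{Proofs of Theorem~\ref{thm:char} and Corollary~\ref{cor}}\label{sec:char}

We use the standard fact that a graph of minimum degree at least three that is a minor of a subdivision of $G$ is also a minor of $G$.

\begin{proof}[Proof of Theorem~\ref{thm:char}]
Clearly (ii) implies (iii). If (i) fails, then $\cG$ contains all members of one of the three families and all their minors, so (iii) fails by Theorem~\ref{thm:bob}.

To derive (ii) from (i), call a graph \emph{$k$-free} if it has none of $F_k,X_k,Y_k$ as a minor. We may assume $k\ge3$. By Theorem~\ref{thm:alice} it suffices to show that adding an edge $e$ to a $k$-free graph $G$ gives a $(2k+1)$-free graph, and that subdividing $G$ gives a $(k+2)$-free graph.

The graphs $X_{2k+1}$ and $Y_{2k+1}$ contain two disjoint copies of $X_k$ and $Y_k$, respectively. In a minor model in $G+e$, at most one of the copies uses $e$. Similarly, $F_{2k+1}$ contains two copies of $F_k$ that share only the hubs, and one of them avoids $e$ unless $e$ lies inside the branch set of a hub. In that case deleting $e$ splits this branch set into at most two connected pieces. One piece is adjacent to at least $k$ branch sets of the path, and we again find $F_k$ in $G$. So $G+e$ is $(2k+1)$-free.

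Finally, $F_{k+2}$, $X_{k+2}$ and $Y_{k+2}$ have the minors $F_k$, $X_k+p_0q_0+p_kq_k$ and $Y_k+p_1q_0+p_kq_k$, respectively. These have minimum degree at least three, so none of them is a minor of a subdivision of $G$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
The graph $D$ is a minor of $F_5$, $X_5$ and $Y_5$. In $F_5$, contract the middle vertex of the path into a hub. In $X_5$, contract $p_ip_{i+1}$ and $q_iq_{i+1}$ for $i=0,2,4$. In $Y_5$, contract $\{p_1,\dots,p_5,c_1,c_3,c_5\}$ to one vertex, contract $q_2q_3$, and delete $q_0$ and $q_5$. So by Theorem~\ref{thm:alice}, excluding $K_4$, $D$ or $D^-$ gives a safe class. The graphs of treewidth at most two are the $K_4$-minor-free graphs. Double fans are planar and have treewidth at most three, so Theorem~\ref{thm:bob}(a) completes the first statement.

Now let $H$ have minimum degree at least three, and suppose that the $H$-minor-free graphs form a safe class. By Theorem~\ref{thm:bob}(a) and (b), $H$ is a minor of $F_k$ and of $X_k$ for some $k$. The graph $X_k$ is a subgraph of copies of $K_4$ glued along edges, so the wheel with four spokes is not a minor of it. Neither is $K_{2,5}$. Indeed, suppose that the branch sets of the two vertices of degree five occupy the intervals $I$ and $J$ of levels. Then each of the five other branch sets meets level $\max\{\min I,\min J\}-1$ or level $\min\{\max I,\max J\}+1$, and these levels have at most four vertices.

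Since $H$ is a minor of $F_k$, deleting at most two vertices leaves a disjoint union of paths. By the degree condition, exactly two vertices $x,y$ are deleted and each path has two distinct ends. Both ends are adjacent to $x$ and to $y$, and each inner vertex is adjacent to $x$ or to $y$.

Suppose that some path has an inner vertex, adjacent to $x$, say. Contract all its inner vertices to one vertex $z$. If $z$ is adjacent to $y$, we get a wheel with four spokes and center $z$. Otherwise $y$ has a neighbor outside this path, so some $x$--$y$ path avoids it, and we get such a wheel with center $x$. Hence every path is a single edge. There are at most two of them, as $H$ has no $K_{2,5}$ minor. So $H$ is $K_4$, $D$ or $D^-$.
\end{proof}

\section{Open Problems}\label{sec:open}

The constant $\delta$ in Theorem~\ref{thm:alice} passes through Ramsey's theorem and is very small. The exact value $1/5$ for trees~\cite{HRUW} suggests asking for the next classes, whose largest values are now known to be less than $1$.

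\begin{problem}
Determine the supremum of $\Delta(G,w)$ over connected outerplanar graphs, and over connected graphs of treewidth at most two.
\end{problem}

Theorem~\ref{thm:char} does not decide whether every minor-closed class is itself safe. The classes it may leave open exclude a double fan but contain all crossed ladders or all tripod ladders. For these, our constructions use subdivisions and, in the last case, two further edges.

\begin{problem}
Characterize the safe minor-closed classes without allowing subdivisions or added edges.
\end{problem}

Finally, Theorem~\ref{thm:alice} applies to uniform weights, but the instances of Theorem~\ref{thm:bob} have many vertices of weight zero. We do not know which of the three families are obstructions in the unweighted game.

\end{document}
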